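# Attacking Degree-Normalized Link Prediction: A Dichotomy for Hereditary Classes of Target Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker can hide links from a similarity-based predictor by deleting observed edges. Zhou, Michalak, Rahwan, Waniek and Vorobeychik showed that minimizing the weighted similarity of a set of target links under a deletion budget is NP-hard. They also found two tractable cases: a single link, and, for metrics that ignore the degrees of the target nodes, all links within a group at equal weights. We determine how far these cases extend for the six standard metrics that normalize by those degrees. For each of them, the group attack has no polynomial-time approximation scheme unless P = NP. More generally, when the target graph is drawn from a class closed under induced subgraphs, the attack is polynomial if the class has boundedly many links and NP-hard otherwise. For classes of bounded degree, our hardness proof uses observed edges between target nodes. Equal weights suffice for five metrics. The sixth, Hub Depressed, uses two weight values, and we show that this exception is real.

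## 1 Introduction

Many link predictors score a pair of nodes by counting common neighbors and dividing by a function of the two degrees [8]. Jaccard and cosine (Salton) similarity are the best-known examples. People who want a relationship to stay private can respond by withholding some of their other edges.

Zhou et al. [1] model this as minimizing the total weighted similarity of a set of target links by deleting at most $k$ edges. They divide local metrics into *Common Neighbor Degree* (CND) metrics, such as Common Neighbors and Adamic–Adar, and *Weighted Common Neighbor* (WCN) metrics, which are the degree-normalized ones. The general problem is NP-hard for both. They give optimal attacks on a single link for both families, but on a group of nodes only for CND metrics. This leaves open whether a group can be attacked optimally under a WCN metric, and which other target sets are tractable.

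We answer these questions for the Jaccard, Sørensen, Salton, Hub Promoted, Hub Depressed and Leicht metrics. The group attack is NP-hard to approximate within some constant factor, even with equal weights in networks of bounded degree. The exact problem is also NP-hard when the target links are pairwise disjoint, and when they all belong to one person. The former result uses observed edges between target nodes, and the latter uses two weight values for Hub Depressed.

On the positive side, any fixed number of links can be attacked optimally in polynomial time. So can the equally weighted links of one person under Hub Depressed. Together with Ramsey's theorem, these results classify the weighted problem on every class of target graphs closed under induced subgraphs (Theorem 5.1). Unless P = NP, the single-link algorithm extends to classes with boundedly many links and to no others.

**Related Work.** The hardness proof in [1] encodes a vertex cover instance in the target graph, so it says nothing about targets of a fixed simple shape. Waniek et al. [2] prove NP-completeness for a ranking objective with unrestricted targets, and Zhou, Michalak and Vorobeychik [4] study the defender's problem.

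The closest later work is by Dey and Medya [3], who study the unnormalized number of common neighbors. They prove fixed-parameter tractability in the number of target links, and Proposition 4.1 is a routine counterpart for normalized scores. They also show that it is easy to decide whether all similarity within a group can be eliminated. Our gap for groups therefore cannot come from separating zero from nonzero. Their reduction for the *maximum* count uses the same set-incidence network as our Jaccard star.

The counting in Section 3.2 adapts the classical reduction from Clique to partially ordered knapsack [7]. To our knowledge, the hardness results below and the classification are new.

## 2 Problem Formulation

### 2.1 Similarity Metrics

Suppose two nodes have degrees $a,b$ and $c$ common neighbors. Their similarity is $0$ if $c=0$. Otherwise it is $c/g$, with the following denominator.

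| Jaccard | Sørensen | Salton | Hub Promoted | Hub Depressed | Leicht |
|---|---|---|---|---|---|
| $a+b-c$ | $(a+b)/2$ | $\sqrt{ab}$ | $\min(a,b)$ | $\max(a,b)$ | $ab$ |

The Jaccard denominator is the size of the union of the two neighborhoods. Thus deleting an edge never increases any of the six denominators.

### 2.2 Attack Model

An instance consists of a simple observed graph $G=(V,E)$ on $N$ nodes, a set $H$ of *target links* (pairs not adjacent in $G$), positive integer weights $w_{uv}$, and a budget $k$. An *attack* is a set $S\subseteq E$ with $|S|\le k$. As in problem (1) of [1], the attacker minimizes

$$f(S)=\sum_{uv\in H}w_{uv}\,\mathsf{Sim}(u,v;\,G-S).$$

The ends of the target links form the set $U$ of *target nodes*, and $(U,H)$ is the *target graph*. A *wedge* of a target link $uv$ is a path $u,w,v$ in $G$. It *survives* if neither of its edges is deleted. To *pad* a node is to attach new neighbors of degree one.

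We call a problem NP-hard if solving it in polynomial time would imply P = NP. In each reduction a certificate can be read from the attack, so we never need to compare irrational Salton scores.

## 3 Hardness Results

### 3.1 Attacking a Group of Nodes

A system of triples is *linear* if any two triples share at most one point. A marking of the points satisfies a triple under the *exact rule* if it marks exactly one of its points. It satisfies the triple under the *splitting rule* if it marks one or two.

**Lemma 3.1.** *There are constants $\Delta$ and $\delta>0$ such that the following holds for either rule. Given a linear system in which each point lies in at most $\Delta$ triples, it is NP-hard to distinguish whether some marking satisfies all triples or every marking violates at least a $\delta$ fraction of them.*

*Proof.* For the Boolean relations 1-in-3 and Not-All-Equal, it is NP-hard to distinguish satisfiable instances from those in which every assignment violates a constant fraction of the constraints. This holds even when each variable occurs boundedly often [5, Theorem 3.6].

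To make such an instance linear, give each constraint a triple of three new points. Tie each new point $y$ to its variable $x$ by a separate equality gadget.

- **Exact rule.** Take the rows and columns of a $3\times3$ array whose corner cell is $x$ in its row and $y$ in its column. Counting marks by rows and by columns forces $x=y$. Permutation matrices realize both values.
- **Splitting rule.** Take the Fano plane and replace a point $x$ by a new point $z$ in one line $\ell$ through $x$. No marking splits all lines of the Fano plane, so $x\ne z$ is forced. Marking the three original points of $\ell$ satisfies the gadget, and so does the complementary marking. Two copies in series force $x=y$.

The resulting system is linear and has bounded degree. Each constraint accounts for at most 43 triples, and a violated constraint forces a violation among them. ∎

**Theorem 3.2.** *For each of the six metrics there is $\varepsilon>0$ such that it is NP-hard to approximate the minimum of $f$ within a factor $1+\varepsilon$, or the maximum of $f(\emptyset)-f(S)$ within a factor $1-\varepsilon$. This holds when $H$ consists of all pairs of $U$, the weights are equal, $U$ is independent in $G$, and $G$ has bounded degree.*

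*Proof.* We use the splitting rule for Hub Depressed and the exact rule for the other metrics. Given a system from Lemma 3.1 with $m$ triples, we construct $G$ as follows.

- Create a target node for each point.
- For each triple $T$, add a node $w_T$ adjacent to its three points.
- Pad every target node to degree $D=\Delta+1$.

Set $k=m$ and give all links weight 1. By linearity, each link has at most one wedge. Let $\omega$ be the score of a link with one wedge and two ends of degree $D$.

Call a target node *touched* if it loses an edge. Call a surviving wedge *expensive* if at least one of its ends is touched; for Hub Depressed, require both ends to be touched. An expensive wedge scores at least $\omega+\gamma$ for a constant $\gamma>0$. Every other surviving wedge scores exactly $\omega$.

First, suppose a marking satisfies all triples. For each $T$, delete an edge from $w_T$ to a marked point. One wedge per triple survives. Only marked points are touched, so no wedge is expensive, and $f=\omega m$.

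Second, suppose every marking violates at least $\delta m$ triples, and take any attack. Let $q_3$ count the nodes $w_T$ that keep three edges, and $q_1$ those that keep at most one. Let $q_2$ count those that keep two edges forming an expensive wedge.

At least $2m$ of the $3m$ edges at these nodes remain, so $q_3\ge q_1$. The number of surviving wedges is therefore

$$m+2q_3-q_1\ \ge\ m+\tfrac12(q_1+q_3).$$

Now mark the touched points. Every triple not counted by $q_1$, $q_2$ or $q_3$ is satisfied, so $q_1+q_2+q_3\ge\delta m$. Hence

$$f\ \ge\ \omega m+\tfrac{\omega}{2}(q_1+q_3)+\gamma q_2\ \ge\ \omega m+\min(\omega/2,\gamma)\,\delta m .$$

Since $f(\emptyset)=3\omega m$, both claims follow. ∎

The exact-rule argument uses only that, with one common neighbor, the score is positive and strictly increases when an end drops below degree $D$. It therefore covers every WCN metric whose denominator is strictly increasing in both degrees.

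### 3.2 Attacking Disjoint Links

Disjoint target links can still interact, because an end of one link may be a common neighbor for another.

**Theorem 3.3.** *For each of the six metrics, the attack is NP-hard when the target graph is a matching and all weights are equal, provided that $G$ may contain edges between target nodes.*

*Proof.* Let $(\Gamma,t)$ be an instance of Clique with $m$ edges, where $1\le\binom t2\le m$. Put

$$R=2m+1,\qquad B=(R+2)m+1,\qquad k=tB+(R+2)\tbinom t2 .$$

We first construct a digraph.

- For each vertex $x$ of $\Gamma$, create a directed cycle of length $B$ with a distinguished node $\hat x$.
- For each edge $e=xy$, create a node $e$ with arcs to $\hat x$ and $\hat y$.
- For each edge $e$, add $R$ *feeder* nodes, each with a single arc to $e$.

Call a set $F$ of arcs *closed* if, whenever $(i,j)\in F$, all arcs leaving $j$ belong to $F$.

A closed set of exactly $k$ arcs yields a $t$-clique. Indeed, it contains each cycle entirely or not at all. Fewer than $B$ arcs lie outside the cycles, so it contains the cycles of a set $L$ of exactly $t$ vertices, and $(R+2)\binom t2$ other arcs. A feeder arc into $e$ can be present only if both ends of $e$ lie in $L$. If $L$ spans $m_L$ edges, then

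$$(R+2)\tbinom t2\le 2m+R\,m_L .$$

Since $R>2m$, this gives $m_L\ge\binom t2$.

Next we construct $G$. For each node $i$ of the digraph, create a target link $u_iv_i$ of weight 1. For each arc $(i,j)$, add the edges $u_iu_j$ and $v_iu_j$. The digraph has no loops or opposite arcs. So the wedges of link $i$ correspond exactly to the arcs leaving $i$, and no edge lies in two wedges.

Let $M$ be twice the number of target nodes, and pad as follows.

- For Jaccard, pad each $u_i$ until the neighborhoods of $u_i$ and $v_i$ have a union of size $M$.
- For Hub Depressed, pad $u_i$ to degree $M+1$ and $v_i$ to degree $M$.
- For the other metrics, pad both to degree $M$.

All links now have the same denominator $g_0$. Moreover, destroying the wedge of an arc $(i,j)$ strictly lowers the denominator of link $j$. This is because $u_j$ loses its edge to $u_i$ or $v_i$, and neither of these is adjacent to $v_j$.

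Let $A$ be the number of arcs, and let $F$ be the set of arcs whose wedges an attack destroys. Then

$$f\ \ge\ (A-|F|)/g_0\ \ge\ (A-k)/g_0 .$$

Equality throughout requires $|F|=k$. It also requires $F$ to be closed, since otherwise some link keeps a wedge while its denominator is below $g_0$. So equality yields a $t$-clique.

Conversely, let $L$ be a $t$-clique. Let $Z$ consist of the nodes on its cycles, the nodes of the edges inside $L$, and their feeders. Exactly $k$ arcs have their tail in $Z$, and all of them have their head in $Z$. Delete $v_iu_j$ for each such arc $(i,j)$. Links in $Z$ lose all their wedges, and the ends of the other links lose no edge. Thus $f=(A-k)/g_0$. ∎

### 3.3 Attacking the Links of One Node

We now let the target graph be a star with center $u$. For Common Neighbors this case is trivial, because deleting $uw$ destroys every wedge through $w$ at no further cost. Under a WCN metric, the same deletion can raise the scores of the links that remain.

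**Theorem 3.4.** *For each of the six metrics, the attack is NP-hard when the target graph is a star and $U$ is independent in $G$. Weights in $\{2,5\}$ suffice for Hub Depressed, and equal weights suffice for the other five metrics.*

*Proof.* We treat Jaccard first. The other five metrics share a construction, which we analyze in two ways.

**Jaccard.** Exact Cover by 3-Sets is NP-hard when there are $3q$ elements and each lies in exactly three sets [6]. Create a node for each set and join it to $u$. For each element $x$, create a leaf $v_x$ of the target star, adjacent to the three sets containing $x$. Pad $u$ to degree $d=6q^2$ and set $k=q$.

There are $9q$ wedges and each deletion destroys at most three, so at least $6q$ survive. Deleting the edges from $u$ to an exact cover gives $f=6q/(d-q+1)$. An attack that leaves more than $6q$ wedges is worse, since

$$f\ge\frac{6q+1}{d}>\frac{6q}{d-q+1}.$$

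An attack that leaves exactly $6q$ wedges deletes $q$ edges from $u$ to sets. If $v_x$ keeps $c_x$ wedges, then

$$f=\sum_x \frac{c_x}{d-q+3-c_x}.$$

The summand is strictly convex, and the $c_x$ average $2$. So $f\ge 6q/(d-q+1)$, with equality only if every $c_x=2$. In that case the chosen sets form an exact cover.

**The common construction.** Independent Set is NP-hard in cubic graphs [7]. Taking complements, Clique is NP-hard on instances $(\Gamma,t)$ where $\Gamma$ is $\Delta$-regular with $n$ vertices and $m$ edges, and $t\le n/2\le\Delta+1$. We may assume that $m$ exceeds any fixed constant. Put

$$B=1000m^3,\qquad C=B+\Delta,\qquad \tau=t\Delta-\tbinom t2,\qquad k=tB+\tau .$$

Then $0\le\tau\le m$ and $k\le tC$. Any $t$ vertices touch at least $\tau$ edges, with equality exactly when they form a clique. We construct $G$ as follows.

- For each vertex $x$, create a *main leaf* $v_x$ of the target star.
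- For each $x$, add $B$ *private nodes* adjacent to $u$ and $v_x$.
- For each edge $xy$, add an *edge node* adjacent to $u$, $v_x$ and $v_y$.

Each main leaf has $C$ wedges. For a given attack, let $r$ be the number of deleted edges at $u$, let $z_x$ be the number at $v_x$, and let $c_x$ be the number of surviving wedges of $uv_x$. Call $v_x$ *dead* if $c_x=0$ and *live* otherwise.

If $t$ main leaves are dead, then each of their private nodes and edge nodes has lost an edge. The budget then forces these $t$ vertices to form a clique.

Conversely, a $t$-clique $L$ defines the *clique attack*. It deletes the $tB$ edges from the leaves of $L$ to their private nodes, and the $\tau$ edges from $u$ to the edge nodes touching $L$. The leaves of $L$ become dead, and no other leaf loses an edge.

It now suffices to assume that a $t$-clique exists and show that every optimal attack has at least $t$ dead main leaves.

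**Salton and Leicht.** We use the construction without padding and with unit weights, so $u$ has degree $d=nB+m$. Let $p=1/2$ for Salton and $p=1$ for Leicht. Then

$$\Psi:=(dC)^pf=(1-r/d)^{-p}\sum_{x\text{ live}}c_x\,(1-z_x/C)^{-p}.$$

The clique attack has

$$\Psi\le(n-t)C\Big(1+\frac{m}{nB}\Big)\le(n-t)C+2m .$$

Any attack destroys at most $k+m$ wedges, because only the $m$ edges from $u$ to edge nodes lie in two wedges. Hence

$$\sum_xc_x\ \ge\ (n-t)C-m\ \ge\ nB/2\ \ge\ d/3. \tag{1}$$

For live $x$, put $e_x=c_x\big((1-z_x/C)^{-1/2}-1\big)$. Using (1) and $(1-\xi)^{-1/2}\ge1+\xi/2$, an optimal attack satisfies

$$\sum_xc_x+\frac r6+\sum_{x\text{ live}}e_x\ \le\ \Psi\ \le\ (n-t)C+2m. \tag{2}$$

Together, (1) and (2) give $r\le18m$ and $\sum e_x\le3m$.

Fix a live leaf $v_x$. Each of its remaining neighbors is either a common neighbor or has lost its edge to $u$, so $C-z_x\le c_x+r$. If $c_x+r\le C/4$, then

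$$e_x\ \ge\ \frac{c_x}{2}\sqrt{\frac{C}{c_x+r}}\ \ge\ \frac12\sqrt{\frac{C}{1+r}}\ >\ 3m,$$

which is impossible. So $c_x>C/4-18m\ge C/5$, and therefore $e_x\ge c_xz_x/(2C)\ge z_x/10$.

It follows that live leaves lose at most $30m$ edges in total, and hence at most $30m+2r\le66m$ wedges. If $s$ leaves are dead, (2) gives

$$(n-s)C-66m\le(n-t)C+2m .$$

Since $C>68m$, we conclude that $s\ge t$.

**Sørensen, Hub Promoted and Hub Depressed.** For these metrics we add further target links that put a price on lowering the degree of $u$. The price is chosen so that, to first order, deleting an edge from $u$ to an edge node gains as much as deleting a wedge edge at a main leaf.

Put $P=nC$, $K=P-k$ and $d=10P^3$, and take the parameters below.

| Metric | Main leaf degree | Ballast leaf degree | Weights (main, ballast) | $\omega$ | $\theta$ | $\theta'$ | $\mu$ |
|---|---|---|---|---|---|---|---|
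| Sørensen | $d/5$ | $d/2$ | $1,1$ | $5/(3d)$ | $5/6$ | $5/6$ | $2/3$ |
| Hub Promoted | $4d/5$ | $d$ | $1,1$ | $5/(4d)$ | $0$ | $5/4$ | $1$ |
| Hub Depressed | $2d$ | $1$ | $5,2$ | $5/(2d)$ | $0$ | $1/2$ | $1$ |

Choose an integer $b$ with $\big|\frac85\mu b-(d-\theta K)\big|\le1$. Add $b$ *ballast nodes*, each adjacent to $u$ and to two new *ballast leaves* of the target star. Since $b\le15d/16+1$, the degree of $u$ is still at most $d$. Pad $u$ to degree $d$, and pad the leaves to the degrees in the table.

Because $k\le d/5$, direct substitution shows that the main link $uv_x$ contributes exactly

$$\frac{\omega c_x}{1-(\theta r+\theta'z_x)/d}$$

to $f$. A ballast link whose wedge survives contributes at least

$$\frac{4\omega/5}{1-\mu r/d},$$

with equality if its leaf loses no edge.

Let $y$ be the number of destroyed ballast wedges. We have $r,z_x\le P$ and $y\le2P$, and also $P^3/d^2=O(1/d)$. All implied constants are absolute. The choice of $b$ gives

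$$\tfrac85b\Big(\frac1{1-\mu r/d}-1\Big)=r-\frac{\theta Kr}{d}+O\Big(\frac{1+r^2}{d}\Big).$$

Define $\Lambda=\sum_xc_x+r-\frac45y$. Expanding the remaining denominators, we obtain

$$\frac f\omega-\frac85b\ \ge\ \Lambda+\frac1d\Big[\theta'\sum_xc_xz_x+\theta r\Big(\sum_xc_x-K\Big)+O(1+r^2+yP)\Big], \tag{3}$$

with equality if no ballast leaf loses an edge. The bracket is $O(P^2)$, so the right side is $\Lambda+O(1/P)$.

Perform the deletions one at a time, starting from $\Lambda=P$. Two kinds of deletion lower $\Lambda$ by exactly 1:

- deleting the edge from $u$ to an edge node whose two wedges both still survive;
- deleting an edge at a main leaf that lies in a surviving wedge.

Every other deletion lowers $\Lambda$ by at most $4/5$. In particular, deleting an edge from $u$ to a ballast node lowers it by at most $3/5$, and deleting an edge from $u$ to a private node does not lower it.

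So either $\Lambda\ge K+1/5$, or $\Lambda=K$ and the attack consists of exactly $k$ deletions of the two listed kinds. Call the attack *efficient* in the second case. The clique attack is efficient. By (3), so is every optimal attack.

An efficient attack has $y=0$, $r\le m$ and $\sum_xc_x=K-r$, and it deletes no edge at a ballast leaf. For such attacks, (3) becomes

$$\frac f\omega-\frac85b=K+\frac1d\Big[\theta'\sum_xc_xz_x+O(m^2)\Big].$$

The clique attack has $\sum_xc_xz_x=0$. Hence an optimal attack has $\sum_xc_xz_x=O(m^2)$.

In an efficient attack no private node loses its edge to $u$, so $c_x+z_x\ge B$. If both terms were positive, then $c_xz_x\ge B-1=1000m^3-1$, which is too large. Thus only dead main leaves lose edges, and each loses at most $C$. If $s$ of them are dead, then

$$tB\le k\le m+sC\le sB+3m,$$

and so $s\ge t$. ∎

## 4 Tractable Special Cases

### 4.1 Attacking a Bounded Number of Links

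**Proposition 4.1.** *For each of the six metrics and each fixed $h$, an optimal attack on at most $h$ weighted target links can be found in polynomial time.*

*Proof.* There are at most $2h$ target nodes. Edges with no end in $U$ are irrelevant. Enumerate the $2^{O(h^2)}$ choices of deleted edges inside $U$.

For each choice, process the nodes outside $U$ one at a time. Each can keep its edges to $U$ in at most $2^{2h}$ ways. Record which vectors of target-node degrees and link wedge counts are reachable, with one attack for each vector. There are at most $(N+1)^{3h}$ such vectors.

A final vector determines both the number of deletions and the value of $f$, so we return the best one within budget. For Salton, each comparison involves boundedly many square roots and takes polynomial time. ∎

### 4.2 Attacking One Node's Links under Hub Depressed

The unequal weights in Theorem 3.4 are necessary unless P = NP.

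**Proposition 4.2.** *For Hub Depressed with equal weights, an optimal attack on a star of target links can be found in polynomial time.*

*Proof.* Let $u$ be the center and $D_j$ the initial degree of leaf $v_j$. Assume that $k$ is less than the degree of $u$, since otherwise we can isolate $u$.

Restoring an edge that lies in no wedge cannot increase $f$. So some optimal attacks use only wedge edges. Among them, choose one that minimizes the final degree $d$ of $u$. Call $v_j$ *small* if $D_j\le d$, and *large* otherwise. A surviving wedge scores exactly $1/d$ at a small leaf, and at least $1/D_j$ at a large leaf $v_j$.

Restore all deleted edges at large leaves. Each restored edge revives at most one wedge, and every wedge at a large leaf now scores exactly $1/D_j<1/d$. Spend one freed deletion for each revived wedge, as follows.

- While some wedge at a small leaf survives, destroy it at its leaf edge. This gains $1/d$.
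- Once none survives, destroy the revived wedge itself at its edge to $u$, if it is still present. This changes no denominator of a large leaf.

The result is again optimal. By the choice of $d$, the second step deletes nothing. Hence some optimal attack deletes only edges at $u$ and wedge edges at small leaves.

For a fixed $d$, the cost of such an attack is a sum over the neighbors $w$ of $u$. The term for $w$ is $0$ if $uw$ is deleted. Otherwise it is the sum of $1/D_j$ over the large leaves adjacent to $w$, plus $1/d$ for each small leaf still adjacent to $w$. A knapsack recursion minimizes this sum while counting the deletions at $u$ and the deletions overall. We run it for every $d$. ∎

## 5 Classification of Target Graphs

Call a class of target graphs *hereditary* if it is closed under taking induced subgraphs, with isolated nodes discarded.

**Theorem 5.1.** *Fix one of the six metrics and a hereditary class $\mathcal H$. Consider weighted instances whose target graph lies in $\mathcal H$ and whose observed graph is unrestricted.*

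1. *If the graphs in $\mathcal H$ have boundedly many links, the attack is solvable in polynomial time.*
2. *Otherwise it is NP-hard. Weights in $\{2,5\}$ suffice for Hub Depressed, and equal weights suffice for the other five metrics.*

*If $\mathcal H$ has unbounded degree, part 2 holds even when $U$ is independent in $G$.*

*Proof.* Part 1 is Proposition 4.1.

For part 2, suppose first that $\mathcal H$ has unbounded degree. Ramsey's theorem, applied to large neighborhoods, gives arbitrarily large cliques or arbitrarily large induced stars. By heredity, $\mathcal H$ contains all cliques or all stars. Theorem 3.2 or Theorem 3.4 then applies, and both have $U$ independent.

Suppose instead that all degrees are at most $\Delta$. A graph with $M$ links then contains an induced matching with at least $M/(2\Delta^2)$ links, which can be chosen greedily. Thus $\mathcal H$ contains all matchings, and Theorem 3.3 applies. ∎

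## 6 Conclusion

We have located the boundary of tractability for weighted attacks on the six standard WCN metrics, over all hereditary classes of target graphs. Unless P = NP, the single-link result of Zhou et al. extends exactly to classes with boundedly many links. Their group result extends to none of the six metrics, even in the form of an approximation scheme.

Three questions remain open. The first is the best approximation ratio for groups, which Theorem 3.2 only bounds away from 1. The second is the equal-weight classification for Hub Depressed, where stars are easy while cliques and matchings are hard. The third is the classification of bounded-degree target graphs when $U$ must be independent in $G$. Theorem 3.3 does not apply in that setting, and the first unresolved case is a path of target links.
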